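# Treewidth and One-Pass Gradient Coding over Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree Gradient Coding (TGC) relieves the master of a distributed learning system by adding gradients inside the network, but it is designed for one tree and a fixed number of stragglers per parent. We determine which networks support such aggregation when both the stragglers and the routes are unknown in advance. Each of $N$ workers sends one message, without feedback, and the master must obtain the exact gradient whenever $M$ workers finish and can reach it. Codes may be randomized, and failures are independent of their randomness. The computation load is then at least $1/M$. For every network of treewidth $\tau$, given at least $N$ data points and gradient coordinates, we construct a code with messages of twice the gradient length whose load exceeds $1/M$ by a factor $\exp(O(\sqrt{\ln N\,\ln(\tau\ln N)}))$. For linear codes, this factor is optimal up to the constant in the exponent, in the worst case over $M$ and over networks of treewidth at most $\tau$. Moreover, on every network some $M$ forces a factor polynomial in $\tau$, even for nonlinear codes over finite fields. Thus load $N^{o(1)}/M$ is attainable for all $M$, with messages of $N^{o(1)}$ gradient lengths, if and only if $\tau=N^{o(1)}$.**

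## I. Introduction

Distributed gradient descent must cope with slow workers, and it must avoid sending all partial gradients to one machine. Gradient Coding (GC) [1] addresses the first difficulty by replicating data. Adding gradients along the way to the master addresses the second. The two remedies interfere, because a node that adds two partial sums may count replicated data twice.

Reisizadeh, Prakash, Pedarsani and Avestimehr reconciled them in Tree Gradient Coding [2], [3]. They found the least computation load on a regular tree in which every parent loses at most $s$ children. Their broader question [3] was whether the communication efficiency of AllReduce can coexist with the straggler tolerance of GC. TGC answers it in part. GC needs only that enough workers respond, whereas TGC also prescribes where those workers are and which routes their messages take.

In this paper, we drop both prescriptions. The network is an arbitrary graph, any workers may be late, and any links may fail. Messages may travel along many paths at once, or along a tree that is unknown when the data is placed. For each such pattern in which at least $M$ finished workers reach the master, a randomized code should return the exact gradient with good probability. We ask how close its load can be to the obvious bound $1/M$.

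Our main result is that treewidth decides this question for one-pass schemes. If the treewidth is $N^{o(1)}$, a load of $N^{o(1)}/M$ suffices, with messages twice as long as a gradient. If the treewidth is $N^{\Omega(1)}$, then for some $M$ either the load or the message length must grow by a polynomial factor. This converse covers linear codes over any field and arbitrary codes over finite fields. For linear codes we also determine the worst-case loss for every treewidth bound, up to a constant in the exponent. For trees it is $\exp(\Theta(\sqrt{\ln N\ln\ln N}))$.

The closest earlier guarantee concerns the master-worker topology. There, the Batched Coupon's Collector (BCC) scheme [4] loses a logarithmic factor, and such a factor is necessary when a constant fraction of workers straggle at random [5]. Our code applies BCC recursively, and it splits gradients into coordinate blocks as in [6]. Hierarchical gradient coding [7] treats one layer of relays with fixed clusters and fixed straggler budgets. The schemes of [8], [9] allow several routes per worker, but their data is not replicated. Duplicate-insensitive sketches [10], [11] tolerate multipath routing, but compute sums only approximately. The cost of interactive fault-tolerant summation of unreplicated inputs is studied in [12].

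*Notation.* We write $[m]=\{1,\dots,m\}$. For a sequence $Z_1,Z_2,\dots$, the symbol $Z_{<i}$ denotes the terms with index below $i$, and similarly for $\le$, $>$ and $\ge$.

## II. Background

In one iteration of gradient descent, data point $j\in[d]$ contributes a partial gradient $\mathbf g_j\in\mathbb F^p$, where $\mathbb F$ is a field. The master needs
$$\mathbf g=\sum_{j\in[d]}\mathbf g_j .$$
A data placement has *computation load* $r$ if every worker holds at most $rd$ data points. The master holds none.

The $(n,L)$-regular tree has $L$ layers of workers and $n$ children per parent. If recovery must succeed for all choices of $s$ stragglers per parent, the minimum load is [2]
$$r_{\mathsf{TGC}}=\Big(\sum_{l=1}^{L}\big(\tfrac{n}{s+1}\big)^l\Big)^{-1}.\tag{1}$$

Treewidth measures how far a graph is from being a tree. Trees have treewidth 1, rings have treewidth 2, and the complete bipartite graph $K_{\tau,n}$ has treewidth at most $\tau$. We use two known results.

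**Fact 1** ([13])**.** If a graph has treewidth at most $\tau$, then each of its subgraphs has a set of at most $\tau+1$ vertices whose removal leaves components of at most half the size of that subgraph.

**Fact 2** ([14, Theorem 1.1])**.** There is a constant $\delta_0>0$ such that every graph of treewidth $\tau$ has a $\gamma\times\gamma$ grid minor with $\gamma=\Omega(\tau^{\delta_0})$. That is, the graph has disjoint connected *branch sets*, one per grid vertex, and the branch sets of adjacent grid vertices are joined by an edge.

## III. Motivating Example and Main Result

A node that hears $\mathbf g_1+\mathbf g_2$ and $\mathbf g_2+\mathbf g_3$ cannot compute $\mathbf g_1+\mathbf g_2+\mathbf g_3$. The next example avoids such overlaps by adding only complete groups.

**Example 1.** Divide the data into $K$ groups of $K$ batches each, and select many disjoint subtrees of an aggregation tree. Give each subtree a random group, and give each of its workers a random batch of that group.

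Within a subtree, every node forwards one copy of each batch sum it knows. If the root of the subtree obtains all $K$ batch sums, it sends their total. Above the subtrees, every node forwards one copy of each group total. The load is $1/K^2$, and no message contains more than $K$ vectors. The master is likely to succeed once about $K\ln N$ subtrees each have about $K\ln N$ finished workers that can reach it.

Our scheme adds three ingredients to this example. Workers report only a small block of coordinates, which shortens the messages. All subtree sizes are tried in parallel, since the finished workers could be anywhere. Finally, subtrees are replaced by sets of workers with few exits, which is where treewidth enters.

We now formulate the problem. A *network* $G$ is a connected graph on a master and $N\ge16$ workers. A *pattern* consists of a set of *finished* workers and an acyclic set of arcs along edges of $G$, none of which leaves the master. An arc $u\to v$ means that $v$ hears the message of $u$. A worker is *effective* if it is finished and has a directed path to the master.

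A *code* of bandwidth $w\in\mathbb N$ consists of a data placement, encoders and a decoder. Every worker, finished or not, forms one message of at most $wp$ symbols. The message of $v$ may depend on:

- the messages that $v$ hears;
- the partial gradients of its own data, if $v$ is finished;
- the pattern restricted to $v$ and the nodes with a directed path to $v$.

The master forms its output in the same way. The code *succeeds* on a pattern if this output equals $\mathbf g$ for all values of the partial gradients. The code is *linear* if all these maps are linear once the pattern is fixed. Linear codes may mix coordinates arbitrarily. We allow all codes over finite fields, and linear codes over infinite fields such as $\mathbb R$.

**Definition 1.** A distribution over codes of load at most $r$ is an *$M$-resilient scheme* of load $r$ if, for every fixed pattern with at least $M$ effective workers, the code succeeds with probability at least $2/3$. Let $r_w(G,M)$ be the least such load at bandwidth $w$. The *overhead* of $G$ is
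$$\rho_w(G)=\max_{M\in[N]}M\,r_w(G,M).$$
We write $\rho_w^{\rm lin}(G)$ when only linear codes are allowed.

The effective workers must jointly hold all the data, so $\rho_w(G)\ge1$. Define
$$\Psi(N,\tau)=\sqrt{\ln N\cdot\ln(\tau\ln N)}.$$

**Theorem 1.** *There are absolute constants $C,\delta>0$ such that the following hold for $d,p\ge N$ and $w\ge2$.*

*(a) Every network $G$ with $N$ workers and treewidth $\tau$ satisfies*
$$\frac{\delta\,\tau^{\delta}}{w}\;\le\;\rho_w(G)\;\le\;\rho_w^{\rm lin}(G)\;\le\;e^{C\Psi(N,\tau)}.\tag{2}$$

*(b) For all sufficiently large $N$ and every $\tau\in[N]$, some network $G$ with $N$ workers and treewidth at most $\tau$ satisfies*
$$\rho_w^{\rm lin}(G)\ge e^{\delta\Psi(N,\tau)}\qquad\text{for all } w\le e^{\delta\Psi(N,\tau)}.\tag{3}$$

**Corollary 1.** *Let $d,p\ge N$. A sequence of networks admits overhead $N^{o(1)}$ at bandwidth $N^{o(1)}$ if and only if its treewidth is $N^{o(1)}$. In that case bandwidth 2 suffices.*

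**Remark 1.** On the $(n,L)$-regular tree, $s$ stragglers per parent leave at least $(n-s)^L$ effective workers. Theorem 1 therefore gives load $(n-s)^{-L}N^{o(1)}$. For fixed $n$ and $1\le s\le n-2$, this is smaller than (1) by a polynomial factor in $N$. For $n=12$ and $s=3$, it is $9^{-L+o(L)}$ against $\Theta(3^{-L})$. The price is that messages are twice as long, and that recovery holds with high probability for each pattern rather than for all patterns at once. The same code handles every other pattern with that many effective workers.

**Remark 2.** Our code uses only copying and addition. Its failure probability is at most $N^{-2}$ per pattern, so one placement serves many iterations. By averaging, every distribution over patterns with at least $M$ effective workers, however correlated, admits a deterministic code with this failure probability.

**Remark 3.** Both converses use only patterns whose arcs form a forest, so sending different messages to different neighbours would not help. The lower bound in (2) holds even if the routing tree is announced to all nodes after the data has been placed.

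Theorem 1 follows from Lemma 1 (Achievability), Lemma 2 (Converse for every network) and Lemma 3 (Matching converse), which we prove next.

## IV. Achievability and Converse

### A. The scheme

Let $G$ have treewidth $\tau$, and put $\ell=\lceil\log_2N\rceil+1$.

**Ordering the workers:** Apply Fact 1 to the graph on the workers. List the separator first. Then list the remaining components one after another, ordering each recursively. Number the workers $0,\dots,N-1$ in this order, and define
$$\mathrm{Sep}(x)=\{u<x:\ u\text{ is adjacent to a worker }v\ge x\}.$$

Suppose $u$ lies in the separator chosen for a part $P$ of the recursion. Then $P$ is an interval containing $u$ and all its later neighbours, so $u\in\mathrm{Sep}(x)$ implies $x\in P$. At most $\ell$ parts contain $x$. Hence $|\mathrm{Sep}(x)|\le(\tau+1)\ell$.

A *dyadic interval* of scale $h\in\{0,\dots,\ell-1\}$ is a set $I=[a2^h,(a+1)2^h)\subseteq[0,2^{\ell-1})$ with $a$ an integer. Its *gates* are the master and the members of $\mathrm{Sep}(a2^h)\cup\mathrm{Sep}((a+1)2^h)$. There are at most $k:=5\tau\ell$ gates, and they have two properties.

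**(G1)** *If $I'\subseteq I$, every gate of $I'$ lies in $I$ or is a gate of $I$.* Indeed, a worker outside $I$ that is a gate of $I'$ lies to the left of $I$ and has a neighbour at or beyond the left end of $I$.

**(G2)** *On a path from a worker in $I$ to the master, all vertices before the first gate of $I$ lie in $I$.* Indeed, an edge leaving $I$ to the right starts at a gate, and every other edge leaving $I$ ends at a gate.

**Task Allocation:** For an integer $S\ge1$, set
$$Q=\big\lceil 2S\ell^SM^{1/S}\big\rceil,\qquad K=\Big\lfloor\frac{(M/(3Q\ell))^{1/S}}{6k\ell^2}\Big\rfloor.\tag{4}$$
If $K=0$, every worker holds all the data and forwards $\mathbf g$ whenever it knows it. Assume from now on that $K\ge1$. Then $Q\le M\le p$ and $K^S\le M\le d$.

Split the coordinates into $Q$ *blocks* of size at most $2p/Q$. Split the data into *batches* of size at most $2d/K^S$, indexed by $(z_0,\dots,z_{S-1})\in[K]^S$.

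A *profile* is a sequence of scales $0=h_0\le h_1\le\dots\le h_S$. Its *level-$i$ cells* are the dyadic intervals of scale $h_i$. Cells of different levels or profiles are treated as distinct. For each of the at most $\ell^S$ profiles, do the following.

1. Give every cell $I$ of level below $S$ a digit $z(I)\in[K]$. Give every level-$S$ cell $I$ a label $q(I)\in[Q]$. All choices are uniform and independent.
2. Assign to the worker whose cells are $I_0\subseteq\dots\subseteq I_S$ the batch $(z(I_0),\dots,z(I_{S-1}))$.

Let $I_i\subseteq\dots\subseteq I_S$ be cells of consecutive levels. The *token* $\mathbf t(I_i)$ is block $q(I_S)$ of the gradient summed over all batches with $z_b=z(I_b)$ for $i\le b<S$. For $i\ge1$, the *piece* $\mathbf t(I_i,z)$ is the part of this sum with $z_{i-1}=z$. Thus
$$\mathbf t(I_i)=\sum_{z\in[K]}\mathbf t(I_i,z)\quad(i\ge1),\qquad \mathbf t(I_i)=\mathbf t\big(I_{i+1},z(I_i)\big)\quad(i<S),\tag{5}$$
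and $\mathbf t(I_S)$ is block $q(I_S)$ of $\mathbf g$.

**Distributed Gradient Aggregation:** Every node $v$, including the master, proceeds as follows.

1. It collects the pieces and the blocks of $\mathbf g$ that it hears. If it is a finished worker, it also computes its own level-0 tokens, which are pieces by (5).
2. For $i=1,\dots,S$, it computes the token of every level-$i$ cell of which it has all $K$ pieces. By (5), this yields a piece of the next level or a block of $\mathbf g$.
3. If $v$ is a worker, it sends one copy of each known block of $\mathbf g$, and one copy of each known piece $\mathbf t(I,z)$ with $v\in I$.

Each level of each profile has one cell containing $v$. The message therefore has at most $p+\ell^SSK\cdot2p/Q\le2p$ symbols. The only pattern information a receiver needs is one bit per possible item, indicating whether that item is present.

**Lemma 1** (Achievability)**.** *Let $d,p\ge N$. On every fixed pattern with at least $M$ effective workers, the scheme fails with probability at most $N^{-2}$. Its load satisfies*
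$$rM\le18S\ell\,(60\tau\ell^5)^S M^{1/S}.\tag{6}$$

*Proof.* If $K\ge1$, then $r\le2\ell^S/K^S$, and (4) gives $rM\le6Q\ell(12k\ell^3)^S$. If $K=0$, the same inequality holds with $r=1$, and the code always succeeds. Substituting $Q\le3S\ell^SM^{1/S}$ and $k=5\tau\ell$ proves (6).

Now let $K\ge1$, fix a pattern, and put $B=3K\ell$. We make several choices that depend only on the pattern, and then expose the digits and labels.

*Choosing a profile.* Let $\mathcal J_0$ be the family of singletons of effective workers. Suppose $\mathcal J_{i-1}$ consists of at least $kB$ intervals of scale $h_{i-1}$. Call a dyadic interval *heavy* if it contains at least $kB$ of them, and charge each member of $\mathcal J_{i-1}$ to the smallest heavy interval containing it.

A heavy interval is charged only from those of its two halves that are not heavy, so it receives fewer than $2kB$ charges. Hence some scale $h_i>h_{i-1}$ has at least $|\mathcal J_{i-1}|/(2kB\ell)$ heavy intervals. Let these form $\mathcal J_i$. By (4),
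$$|\mathcal J_i|\ge\frac{M}{(6kK\ell^2)^i}\ge3Q\ell\,(6kK\ell^2)^{S-i}.$$
So the construction continues up to level $S$, and $|\mathcal J_S|\ge3Q\ell$.

*Choosing owners.* We give each $I\in\mathcal J_i$ an *owner*, which lies in $I$ or is a gate of $I$, and which has a directed path to the master. An effective worker owns its singleton.

For $i\ge1$, consider the at least $kB$ members $I'\subseteq I$ of $\mathcal J_{i-1}$. By (G1), each of their owners lies in $I$ or is a gate of $I$. From each owner, follow a directed path towards the master and stop at the first gate of $I$. Some gate is reached for at least $B$ members. Make it the owner of $I$, and call these members the *suppliers* of $I$.

*Exposing the randomness.* The suppliers of a given cell miss some digit with probability at most $Ke^{-3\ell}$. The cells in $\mathcal J_S$ miss some label with probability at most $Qe^{-3\ell}$. The families at least halve at each level, so $\mathcal J_1,\dots,\mathcal J_S$ contain at most $N$ cells in total. Since $K,Q\le N$, something is missed with probability at most $2N^2e^{-3\ell}\le N^{-2}$.

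Suppose nothing is missed. We show by induction that the owner of $I$ computes $\mathbf t(I)$. This is clear at level 0. At a higher level, the owner of a supplier $I'$ knows $\mathbf t(I')=\mathbf t(I,z(I'))$. By (G2), every vertex of the chosen path before the owner of $I$ lies in $I$, and so forwards this piece. The owner of $I$ thus obtains all $K$ pieces.

Finally, the owners at level $S$ jointly compute all blocks of $\mathbf g$, and every worker forwards such blocks. ∎

### B. A converse for every network

In a large grid, the routing can separate the copies of each data point and force them through different bottlenecks. We show that no code overcomes this.

**Lemma 2** (Converse for every network)**.** *Let $m,w\ge1$ be integers and $\nu=400m^7w^4$. Suppose the graph on the workers has a $\gamma\times\gamma$ grid minor with $\gamma\ge3\nu m^2$. Then, for $M=\nu/4$, every $M$-resilient scheme of bandwidth $w$ has $rM>\sqrt m/40$.*

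*Proof.* Suppose instead that $r\nu\le\sqrt m/10$.

*Step 1: Routing.* Take a shortest path from the master to the union of the branch sets. It ends in some column of the grid, and one side of that column has at least $\nu m^2$ columns. On this side, mark $\nu$ grid vertices in row $m$, spaced $m^2$ columns apart. Fix one worker, called a *terminal*, in each marked branch set.

Consider any assignment of the terminals to $m$ *clusters*. We claim that there are disjoint grid paths $P_1,\dots,P_m$ on this side, ending next to the distinguished column, such that $P_i$ visits exactly the marked vertices of cluster $i$.

Run the paths as a bundle on consecutive rows. At the column of a terminal of cluster $i'$, let $P_i$ occupy row $m+i-i'$. The bundle can move by one row within $m$ columns: the paths step sideways one per column, starting with the path that leads in the direction of motion. At most $m-1$ such moves are needed between consecutive terminals, which proves the claim.

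Let $T_i$ be a spanning tree of the union of the branch sets along $P_i$. Let $T_0$ be a spanning tree of the branch sets of the distinguished column together with the path to the master. Join each $T_i$ to $T_0$ by one edge, and orient the resulting tree towards the master. Write $X_i$ for the message that crosses from $T_i$ to $T_0$.

*Step 2: A hard distribution.* Assign the terminals to clusters uniformly and independently. Let each terminal finish independently with probability $1/2$, and let no other worker finish. By Chebyshev's inequality, fewer than $M$ terminals finish with probability at most $4/\nu\le0.01$.

Call a data point *scattered* if each cluster has at most one terminal holding it. In any placement, at least $d/2$ data points are held by at most $2r\nu\le\sqrt m/5$ terminals. Each of these fails to be scattered with probability at most $1/50$. By Markov's inequality, at least $d/4$ data points are scattered with probability at least $0.96$.

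Since $\frac23\cdot0.99-0.04>\frac12$, we can fix a code and an assignment with at least $d/4$ scattered points and success probability at least $1/2$. The remaining randomness is $\sigma=(\sigma_1,\dots,\sigma_m)$, where $\sigma_i$ is the indicator vector of the finished terminals in cluster $i$.

We may assume that $\mathbb F$ is finite. Otherwise the code is linear, and its coefficients generate a finitely generated ring. Reducing modulo a maximal ideal gives a code over a finite field and preserves every decoding identity.

Let $A(\sigma_i)$ be the data held by the finished terminals of cluster $i$. Write $\mathbf g[A]=(\mathbf g_j)_{j\in A}$, and write $\mathbf g[-j]$ for all partial gradients except $\mathbf g_j$. Then $X_i$ is a function of $\sigma_i$ and $\mathbf g[A(\sigma_i)]$. The master's output is a function of $\sigma$ and $X_1,\dots,X_m$.

*Step 3: Replacing the messages.* Let the $\mathbf g_j$ be independent and uniform, and measure entropy in units of $p\log|\mathbb F|$. Put $R=4mw$. Let $\Theta$ consist of $\sigma$ and independent copies $\sigma^{i,t}$ of $\sigma$, for $i\in[m]$ and $t\in[R]$. **All laws and information quantities below are conditional on $\Theta$.** Define
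$$Y_i(\sigma)=(\mathbf g,X_{i+1},\dots,X_m),$$
with the messages computed under $\sigma$. It depends on $\sigma$ only through $\sigma_{>i}$, and its entropy is at most $mw$.

We construct variables $Z_1,\dots,Z_m$ in order, using conditionally independent copies as in [15] and the chain-rule selection of [16]. Given all partial gradients and $Z_{<i}$, draw $Y_{i,1},\dots,Y_{i,R}$ independently. The variable $Y_{i,t}$ is drawn from the conditional law of $Y_i(\sigma^{i,t})$ given $(\mathbf g[A(\sigma_i)],Z_{<i})$. Since $H(X_i)\le w$, the chain rule gives a fixed index $t_i\in[R]$ with
$$I(X_i;Y_{i,t_i}\mid Y_{i,1},\dots,Y_{i,t_i-1},Z_{<i})\le w/R.$$
Set $Z_i=(Y_{i,1},\dots,Y_{i,t_i-1})$.

The joint law of the partial gradients, $X_i$ and $Z_{\le i}$ depends neither on $\sigma_{>i}$ nor on $\sigma^{i,t_i}$. Moreover, given $(\mathbf g[A(\sigma_i)],Z_{<i})$, each of $Y_i(\sigma)$ and $Y_{i,t_i}$ is independent of $(X_i,Z_i)$. Exchanging the identically distributed vectors $\sigma_{>i}$ and $\sigma^{i,t_i}_{>i}$ therefore shows that
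$$I(X_i;\mathbf g,X_{>i}\mid Z_{\le i})\le w/R.$$
It follows that
$$H(\mathbf g\mid Z_{\le i},X_{>i})\le H(\mathbf g\mid Z_{<i},X_{\ge i})+w/R.$$

The success probability gives $H(\mathbf g\mid X_{\ge1})\le1/2$. Summing over $i$ gives $H(\mathbf g\mid Z_{\le m})\le3/4$. As $\mathbf g$ is independent of $\mathbf g[-j]$, every $j$ satisfies
$$\frac14\le I(\mathbf g;Z_{\le m})\le I(\mathbf g_j;Z_{\le m}\mid\mathbf g[-j])=\sum_{i=1}^m I(\mathbf g_j;Z_i\mid\mathbf g[-j],Z_{<i}).\tag{7}$$

*Step 4: The replacements depend little on a typical data point.* For a fixed indicator vector $x$ on cluster $i$, let
$$f_i(x)=H\big(Y_i(\sigma)\mid\mathbf g[A(x)],Z_{<i}\big)\in[0,mw].$$
This function is nonincreasing in $x$. For a terminal $u$ of the cluster, let $\sigma_i^{u\to0}$ be $\sigma_i$ with entry $u$ set to zero, and put
$$\Delta_u=\mathbb E\big[f_i(\sigma_i^{u\to0})-f_i(\sigma_i)\big]=\mathbb E\big[f_i(\sigma_i)(1-2\sigma_i(u))\big]\ge0.$$
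By the Cauchy–Schwarz inequality, the $\Delta_u$ of one cluster sum to at most $mw\sqrt\nu$.

Let $j$ be scattered. If no terminal of cluster $i$ holds $j$, the $i$th term of (7) is zero. Otherwise, let $u$ be the unique holder, so that $j\notin A(\sigma_i^{u\to0})$. The joint law of $Y_i(\sigma)$, the partial gradients and $Z_{<i}$ does not depend on $\sigma_i$. Subadditivity of entropy and conditional independence of the copies then give, respectively,
$$H(Z_i\mid\mathbf g[-j],Z_{<i})\le(t_i-1)\,\mathbb Ef_i(\sigma_i^{u\to0}),$$
$$H(Z_i\mid\mathbf g_j,\mathbf g[-j],Z_{<i})=(t_i-1)\,\mathbb Ef_i(\sigma_i).$$
So the $i$th term of (7) is at most $R\Delta_u$.

Sum (7) over the scattered points. Each terminal holds at most $rd$ of them, so
$$\frac d{16}\le R\cdot rd\cdot m^2w\sqrt\nu\le\frac{4m^{7/2}w^2}{10\sqrt\nu}\,d=\frac d{50}.$$
This is a contradiction. ∎

### C. A matching converse for linear codes

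We now show that the loss from one stage of routing compounds over many stages.

**Lemma 3** (Matching converse)**.** *Let $N$ be sufficiently large, let $y=\ln(\tau\ln N)\le(\ln N)/100$, and write $\Psi=\Psi(N,\tau)$. Some network $G$ with $N$ workers and treewidth at most $\tau$ has $\rho_w^{\rm lin}(G)\ge e^{\Psi/11}$ for all $w\le e^{\Psi/2}$.*

*Proof.* Let $K$ be the power of two in $[e^\Psi,2e^\Psi)$, and set
$$S=\Big\lfloor\frac{\ln(N/7)}{3\ln K}\Big\rfloor,\qquad\lambda=\lceil\sqrt{\ln N}\rceil,\qquad\beta=\frac{e}{\lambda\sqrt\tau},\qquad\Gamma=\frac{\beta^{-S}}{10}.$$
Since $\Psi/y=(\ln N)/\Psi\ge10$, for large $N$ we have
$$\Psi/5\le Sy\le\Psi/3,\qquad\tau\le e^{\Psi/10},\qquad\Gamma\le e^{\Psi/6}.\tag{8}$$

*Step 1: The network.* A level-0 *unit* is a single worker, called a *source*, which is its own output. A level-$(i+1)$ unit has $K^2$ *switches*. Each switch consists of $K$ level-$i$ subunits, $\tau$ *relays* and one *collector*. Every relay is adjacent to the collector and to the outputs of these $K$ subunits. The collectors are the leaves of a complete binary tree, whose root is the output of the unit.

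Join the output of one level-$S$ unit to the master. This uses at most $7K^{3S}\le N$ workers. Attach the remaining workers to the master as leaves. The graph consists of copies of $K_{\tau,K+1}$ and single edges glued at cut vertices, so its treewidth is at most $\tau$.

Choose a random pattern in which exactly the sources finish. Independently *assign* each unit $u$ of level below $S$ to a uniformly random relay of its switch. An independent fair coin $\sigma_u$ decides whether that relay hears the output of $u$. No other relay hears it. Collectors hear all their relays, binary-tree nodes hear their children, and the master hears the top output.

By Hoeffding's inequality, every unit of positive level hears at least $K^3/4$ of its subunits, except with total probability at most $Ne^{-K^3/8}=o(1)$. In that case at least $M=(K^3/4)^S$ workers are effective.

We show that any fixed linear code with $rK^{3S}\le\Gamma/2$ succeeds with probability at most $1/10+o(1)$. This proves the lemma, since every $M$-resilient scheme must then have
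$$rM>\frac{(4\beta)^{-S}}{20}\ge\frac{e^{S(y/2-3)}}{20}\ge e^{\Psi/11}.$$

*Step 2: Carried data.* At least $d/2$ data points are held by at most $\Gamma$ sources. Discard the other data points by setting their gradients to zero. For a level-$i$ unit $u$, let $A_u$ be the data held by its sources. Then $|A_u|\le b_i:=rdK^{3i}$, and $b_S\le\Gamma d/2$.

Define the set $C_u\subseteq A_u$ of data *carried* by $u$ as follows. At level 0, put $C_u=A_u$. A higher unit carries $j$ if at least $\lambda$ of its subunits that carry $j$ are assigned to the same relay. These sets do not depend on the coins.

If $x$ subunits of a switch carry $j$, the probability that $\lambda$ of them share a relay is at most
$$\min\Big\{1,\ \tau\Big(\frac{ex}{\tau\lambda}\Big)^{\lambda}\Big\}\le\tau^{1/\lambda}\frac{ex}{\tau\lambda}\le\beta x.$$
Applying this level by level gives
$$\mathbb E|C_{\rm top}|\le\beta^Sb_S\le d/20.\tag{9}$$

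*Step 3: The inductive statement.* Fix the assignments, so that only the coins remain random. Identify linear forms in the partial gradients with their coefficient vectors. Let $\pi_j$ be the projection onto the $p$ coefficients of $\mathbf g_j$. Let $\mathbb F[A]$ be the space of forms supported on a data set $A$.

For a node $v$, let $V_v$ be the span of the symbols in its message, so that $\dim V_v\le wp$. For a unit, $V_v$ refers to its output. For a unit $v$ and a space $U$ of forms, define
$$\mathrm{leak}_v(U)=\frac1p\sum_{j\notin C_v}\dim\pi_j(V_v\cap U).$$
Put $\kappa=\tau+2\log_2K\le3K$, and set
$$D_i=1+4(S-i)Kw,\qquad\varepsilon=\lambda2^\lambda w\Big(\frac{\tau\kappa}{K}+\frac{5S\Gamma}{K^2}\Big).$$

We claim that every level-$i$ unit $v$ and every fixed space $U$ with $\dim U\le D_ip$ satisfy
$$\mathbb E\,\mathrm{leak}_v(U)\le i\varepsilon b_i.\tag{10}$$
At level 0 the left side is zero. Steps 4 and 5 prove (10) for a level-$(i+1)$ unit $v$, assuming it at level $i$.

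*Step 4: Passing to the subunits.* Let $a$ be a relay in one of the $K^2$ switches of $v$. Let $B_a$ be the sum of the message spaces of the other relays of that switch and of the siblings along the binary-tree path from its collector to the output. Then $\dim B_a\le\kappa wp$. Put
$$W_a=V_a\cap(U+B_a).$$

A vector of $V_v\cap U$ is a sum of vectors from the two children of the output. Each summand lies in the sum of $U$ and the space of the other child. Continuing this decomposition down to the relays gives
$$V_v\cap U\subseteq\sum_aW_a.\tag{11}$$

Write $u\to a$ if subunit $u$ is assigned to $a$. For such $u$, put
$$U_u=U+B_a+\sum_{u'\to a,\ u'\ne u}V_{u'},\qquad W_u=V_u\cap U_u.$$
Here the sum includes the subunits that are not heard. The same decomposition gives
$$W_a\subseteq\sum_{u\to a,\ \sigma_u=1}W_u.\tag{12}$$
The space $U_u$ has dimension at most $D_ip$, and it is independent of the coins inside $u$. Therefore $\mathbb E\,\mathrm{leak}_u(U_u)\le i\varepsilon b_i$.

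For $j\notin C_v$, let $P_{a,j}=\{u\to a: j\in C_u\}$. This set has fewer than $\lambda$ members. Let $\phi_{a,j}$ be $\pi_j$ followed by the quotient map modulo
$$\sum_{u\to a,\ j\notin C_u}\pi_j(W_u).$$
By (11),
$$\mathrm{leak}_v(U)\le\sum_u\mathrm{leak}_u(U_u)+\frac1p\sum_a\sum_{j\notin C_v}\dim\phi_{a,j}(W_a).\tag{13}$$
The first term has expectation at most $i\varepsilon b_{i+1}$.

*Step 5: Bounding the second term.* Fix $a$, and condition on all coins except the $\sigma_u$ with $u\to a$. This fixes the maps $\phi_{a,j}$. With $A_a=\bigcup_{u\to a}A_u$, it also fixes the space
$$Y_a=(U+B_a)\cap\mathbb F[A_a]\supseteq W_a.$$

Call $j\notin C_v$ a *hole* if $\sigma_u=0$ for all $u\in P_{a,j}$. This happens with probability at least $2^{-\lambda}$, and by (12) it implies $\phi_{a,j}(W_a)=0$. In particular, data points with $P_{a,j}=\emptyset$ contribute nothing.

Each subunit carries at most $b_i$ data points. Greedy colouring therefore splits the remaining $j$ into at most $\lambda b_i$ classes, such that the sets $P_{a,j}$ within a class are disjoint. Within a class, the hole events are independent.

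We now use a linear-algebraic form of the sampling argument of [17]. Scan one class, maintaining a space $Y$ that starts as $Y_a$. At data point $j$, record $c_j=\dim\phi_{a,j}(Y)$. If $j$ is a hole, replace $Y$ by $Y\cap\ker\phi_{a,j}$, which lowers its dimension by $c_j$. Throughout the scan $W_a\subseteq Y$, and $c_j$ is independent of whether $j$ is a hole. Hence
$$\sum_{j\text{ in the class}}\mathbb E\dim\phi_{a,j}(W_a)\le\sum_j\mathbb Ec_j\le2^\lambda\,\mathbb E\sum_{\text{holes }j}c_j\le2^\lambda\dim Y_a.$$

It remains to sum the dimensions of the $Y_a$. We have $\dim Y_a\le\kappa wp+\dim(U\cap\mathbb F[A_a])$. Order the coordinates, and call a coordinate a *pivot* of a space if it is the first nonzero coordinate of some vector in that space. The number of pivots equals the dimension. Every pivot of $U\cap\mathbb F[A_a]$ is a pivot of $U$ that belongs to a data point in $A_a$. Each data point lies in at most $\Gamma$ of the sets $A_a$, so
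$$\sum_a\dim(U\cap\mathbb F[A_a])\le\Gamma\dim U\le5\Gamma SKwp.$$

There are $\tau K^2$ relays. The second term of (13) thus has expectation at most
$$\lambda b_i2^\lambda\big(\tau K^2\kappa w+5\Gamma SKw\big)=\varepsilon b_{i+1}.$$
This proves (10).

*Step 6: Conclusion.* Let $U$ be spanned by the $p$ coordinates of $\mathbf g$. If the code succeeds, then $U\subseteq V_{\rm top}$. Since $\dim\pi_j(U)=p$ for every retained $j$, success implies
$$|C_{\rm top}|+\mathrm{leak}_{\rm top}(U)\ge d/2.$$
By (9), (10) and Markov's inequality, the success probability is at most $1/10+S\varepsilon\Gamma$.

The quantities $S$, $\lambda2^\lambda$ and $\log K$ are all $e^{o(\Psi)}$. By (8) and $w\le e^{\Psi/2}$,
$$S\varepsilon\Gamma\le\exp\Big(\big(\tfrac12+\tfrac15+\tfrac16-1+o(1)\big)\Psi\Big)=o(1).\qquad∎$$

*Proof of Theorem 1.* Write $y=\ln(\tau\ln N)$, so that $1\le y\le2\ln N$. Apply Lemma 1 with $S=\lceil\sqrt{(\ln N)/y}\rceil$. The logarithm of the right side of (6) is $O(Sy)+(\ln N)/S=O(\Psi)$, which proves the upper bound in (2).

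For the lower bound, deleting the master lowers the treewidth by at most one. Fact 2 then gives a grid minor on the workers with $\gamma=\Omega(\tau^{\delta_0})$. Apply Lemma 2 with $m=\lfloor(\gamma/(1200w^4))^{1/9}\rfloor$, or use $\rho_w\ge1$ if $m=0$. This gives $\rho_w(G)=\Omega(\gamma^{1/18}w^{-2/9})$, which implies the lower bound in (2).

Part (b) is Lemma 3 when $y\le(\ln N)/100$. Otherwise, apply Lemma 3 with $\tau'=\lfloor N^{1/100}/\ln N\rfloor\le\tau$. For large $N$ we have $\Psi(N,\tau')\ge\Psi(N,\tau)/15$, so (3) follows for a small enough $\delta$. ∎

**Remark 4.** For $\tau=1$, the proof of Lemma 3 is unchanged if each switch is replaced by a complete binary tree on its $K$ subunits, with the root acting as both relay and collector. The top unit is then a complete binary tree. The $(n,L)$-regular tree contains such a tree of depth $L-1$ below the master. Hence, for fixed $n\ge2$, fixed $w\ge2$ and $d,p\ge N$, the topology of [2] itself satisfies
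$$\rho_w^{\rm lin}=\exp\big(\Theta(\sqrt{\ln N\ln\ln N})\big).$$

## V. Discussion

The results are asymptotic. The constants in (6) are large, and we claim no gain at the cluster sizes tested in [2]. The converses concern the worst $M$ and one-pass schemes that must work over whichever routes survive. Their hard patterns use unfinished workers as relays. If routing can be confined to one spanning tree known in advance, Theorem 1 applies to that tree with $\tau=1$.

Two quantitative questions remain open: whether the matching bound (3) holds for nonlinear codes, and what the best constants in (2) and (3) are. Neither affects the characterization in Corollary 1.

## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[2] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "Tree gradient coding," *ISIT*, 2019.

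[3] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "CodedReduce: A fast and robust framework for gradient aggregation in distributed learning," *IEEE/ACM Transactions on Networking*, vol. 30, no. 1; arXiv:1902.01981.

[4] S. Li, S. M. Mousavi Kalan, A. S. Avestimehr, and M. Soltanolkotabi, "Near-optimal straggler mitigation for distributed gradient methods," arXiv:1710.09990, 2017.

[5] S. Wang, J. Liu, and N. Shroff, "Fundamental limits of approximate gradient coding," arXiv:1901.08166, 2019.

[6] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[7] A. Gholami, T. Jahani-Nezhad, K. Wan, and G. Caire, "Hierarchical gradient coding: From optimal design to privacy at intermediate nodes," arXiv:2502.18251, 2025.

[8] S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, "Hierarchical coded gradient aggregation for learning at the edge," *ISIT*, 2020.

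[9] B. Sasidharan and A. Thomas, "Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes," arXiv:2105.02919, 2021.

[10] S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson, "Synopsis diffusion for robust aggregation in sensor networks," *SenSys*, 2004.

[11] J. Considine, F. Li, G. Kollios, and J. Byers, "Approximate aggregation techniques for sensor databases," *ICDE*, 2004.

[12] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, "The cost of fault tolerance in multi-party communication complexity," *PODC*, 2012.

[13] N. Robertson and P. D. Seymour, "Graph minors. II. Algorithmic aspects of tree-width," *Journal of Algorithms*, 1986.

[14] C. Chekuri and J. Chuzhoy, "Polynomial bounds for the grid-minor theorem," *Journal of the ACM*, 2016; arXiv:1305.6577.

[15] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Transactions on Information Theory*, 1998.

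[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[17] D. R. Karger, P. N. Klein, and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *Journal of the ACM*, 1995.
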